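\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}

\title{A $3/5$ Approximation for\\ Adaptive Cascade Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit adaptive cascade submodular maximization. A policy selects items one at a time and observes their random states, and each selection may end the process with a probability that depends on the item. Tang and Yuan gave a $0.12$ approximation for adaptive monotone and adaptive cascade submodular utilities. We show that a deterministic greedy policy with a new virtual cost has approximation ratio exactly $3/5$. The guarantee needs only adaptive monotonicity and ordinary adaptive submodularity, which is a weaker assumption. We also identify a constant $\alpha^*\approx0.674$ such that it is NP-hard to achieve any larger ratio. When all items have the same continuation probability, the greedy policy achieves $\alpha^*$, so $\alpha^*$ is the exact approximation threshold in that case.
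\end{abstract}

\section{Introduction}
Greedy selection is the standard method for maximizing a monotone submodular function \citep{nwf}. \citet{gk} carry it over to adaptive problems, where the state of an item is revealed only when the item is selected. \citet{ty} add a risk of termination: after item $i$ is selected, the process goes on only with a \emph{continuation probability} $\delta_i$. A policy must then weigh what an item contributes against the chance that nothing follows it. We recall two of their applications.

\textbf{Example 1:} An online survey shows one question per page and chooses each question from the earlier answers. A sensitive question may be the most informative one, and also the one most likely to make the respondent leave.

\textbf{Example 2:} A retailer recommends products one after another. Similar products have overlapping value, and some products lose the customer's attention more often than others.

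The main result of \citet{ty} is a randomized policy with approximation ratio $0.12$. It assumes adaptive monotonicity and a strengthening of adaptive submodularity called adaptive cascade submodularity. We know of no later improvement. Our results are as follows.
\begin{itemize}
\item Let $\Delta(i\mid\psi)$ be the expected marginal utility of $i$ given the observations $\psi$. Always selecting an item that maximizes
\[\Delta(i\mid\psi)\cdot\frac{3-\delta_i}{1-\delta_i}\]
is a $3/5$ approximation for every adaptive monotone and adaptive submodular utility (Theorem~\ref{thm:main}). This analysis is tight (Proposition~\ref{prop:tight}).
\item There is a constant $\alpha^*\in[2/3,0.68)$, defined by a differential equation, such that no polynomial-time algorithm achieves $\alpha^*+\epsilon$ for a fixed $\epsilon>0$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\item If all continuation probabilities are equal, our policy achieves $\alpha^*$ (Corollary~\ref{cor:equal}).
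\end{itemize}
For arbitrary continuation probabilities, the gap between $3/5$ and $\alpha^*$ remains open.

\section{Related Work}
We first review the non-adaptive setting. For additive utilities, it is optimal to sort the items by value divided by $1-\delta_i$ \citep{afmp,km}. For submodular utilities this rule cannot guarantee more than $1/2$, as we show in Section~\ref{sec:analysis}. \citet{tyquiz} obtain a ratio close to $(1-1/e)/4$ in a cascade model that also has a cardinality constraint. Their $1-1/e$ hardness result concerns that constrained model. \citet{ksf} study knapsack constraints with an uncertain capacity. There the overflowing item is lost, while here the item that ends the process is kept.

\citet{rz} show that greedy is optimal, in expected ratio, for any distribution of the cardinality budget, and that this ratio can exceed $1-1/e$. Their hard instances are weighted disjoint copies of the instances of \citet{feige}, a device that \citet{flt} used for min-sum set cover. Section~\ref{sec:threshold} follows this approach. What it adds is the exact constant for the cascade objective and a matching guarantee against adaptive policies.

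In the adaptive setting, the closest work is \citet{ty}, from whom we take the model and the idea of a virtual cost. When the continuation probabilities are equal, averaging the cardinality bound of \citet{gk} over the horizon gives $1-1/e$, which is less than $\alpha^*$. Our Lemma~\ref{lem:inter} refines their argument of concatenating two policies. Laying out a greedy sequence on a time axis follows \citet{sg}, and exponential clocks appear in the analyses of \citet{ccpv} and \citet{an}. The main new ingredients are the virtual cost \eqref{eq:cost} and the deadlines of Lemma~\ref{lem:dead}.

\section{Preliminaries}
We mostly keep the notation of \citet{ty}, and we write $x_+=\max\{x,0\}$.

\subsection{Items and States}
There is a set $E$ of $m$ items and a finite set $O$ of states. A random realization $\Phi:E\to O$ is drawn from a known prior, which need not be a product distribution. Selecting $i$ reveals $\Phi_i$. The process then stays \emph{live} with probability $\delta_i$ and becomes \emph{dead} with probability $q_i=1-\delta_i$, independently of everything else.

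A partial realization $\psi$ records the states of a set $\dom(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered.

\subsection{Policies and Problem Formulation}
A policy $\pi$ maps the current partial realization to a new item, or stops. The sequence it would select if the process never died is the sequence it \emph{adopts}. Given a utility $f:2^E\times O^E\to\mathbb{R}_{\ge0}$, let $f_{avg}(\pi)$ be the expected utility of the set that $\pi$ actually selects.\footnote{Thus a policy that is still live after its last item keeps its utility. The displayed objective in \citet{ty} has no term for this event, but their analysis counts it, for instance when it bounds the value of $\pi_A$ from below by that of its first item.} We compare with a policy $\pi^{opt}$ that maximizes $f_{avg}$, and we may take it to be deterministic.

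Define the marginal utility of an item and the \emph{gain} of a policy by
\[\Delta(i\mid\psi)=\Ex\big[f(\dom(\psi)\cup\{i\},\Phi)-f(\dom(\psi),\Phi)\,\big|\,\Phi\sim\psi\big],\qquad F(\pi)=f_{avg}(\pi)-\Ex[f(\emptyset,\Phi)].\]
If a deterministic adaptive procedure can reach $\psi$, it does so exactly when $\Phi\sim\psi$. Its expected gain is therefore the expected sum of the marginal utilities of its items, each taken at the moment of selection. By conditioning, the same holds for a procedure with a random seed independent of $\Phi$. In particular, if $\pi$ adopts $a_1,a_2,\dots$ with marginal utilities $\Delta_1,\Delta_2,\dots$, all of which are functions of $\Phi$, then
\begin{equation}\label{eq:gain}
F(\pi)=\Ex\Big[\sum_k\Delta_k\prod_{l<k}\delta_{a_l}\Big].
\end{equation}
Since $f\ge0$, an approximation ratio for $F$ is also one for $f_{avg}$.

\subsection{Adaptive Submodularity and Monotonicity}
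\begin{definition}[\citealp{gk}]
The function $f$ is adaptive monotone if $\Delta(i\mid\psi)\ge0$ for all $i$ and $\psi$. It is adaptive submodular if $\Delta(i\mid\psi')\le\Delta(i\mid\psi)$ whenever $\psi\subseteq\psi'$ and $i\notin\dom(\psi')$.
\end{definition}
We assume both properties throughout. An item that is already selected has marginal utility zero, so
\begin{equation}\label{eq:sub}
0\le\Delta(i\mid\psi')\le\Delta(i\mid\psi)\qquad\text{for all } i\in E\text{ and }\psi\subseteq\psi'.
\end{equation}
Lemma 1 of \citet{ty} states that an adaptive monotone and adaptive cascade submodular function is adaptive submodular. Hence our results cover every instance that theirs do.

\section{The Adaptive Index Policy}
In this section, we prove the $3/5$ guarantee. We define the \emph{virtual cost} of an item with termination probability $q$ as
\begin{equation}\label{eq:cost}
c(q)=\frac{2q}{2+q}.
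\end{equation}
The analysis runs our policy in continuous time and charges each item of $\pi^{opt}$ to that run at a random deadline. An early deadline is expensive because marginal utilities are still large. A late deadline is expensive because everything our policy has gained by then is charged too. Moreover, the deadline of an item must be fixed without knowing which items $\pi^{opt}$ selects later.

\subsection{Technical Lemmas}
\begin{definition}[Timed Run]
A timed run selects items $a_1,a_2,\dots$ at times $0<\tau_1\le\tau_2\le\cdots\le\infty$ and never dies. Given its random seed, $a_k$ and $\tau_k$ are determined by the states of $a_1,\dots,a_{k-1}$. We write $\Delta_k$ for the marginal utility of $a_k$ given those states, and $\psi_s$ for the partial realization of the items with $\tau_k\le s$.
\end{definition}

\begin{definition}[Procedure with Deadlines]
A procedure with deadlines selects items $o_1,\dots,o_K$ and gives them finite deadlines $\sigma_1,\dots,\sigma_K\ge0$. Given its random seed, the states of $o_1,\dots,o_{j-1}$ determine whether there is a $j$-th item and, if so, determine $o_j$ and $\sigma_j$. We write $\sigma=\max\{0,\sigma_1,\dots,\sigma_K\}$.
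\end{definition}

\begin{lemma}\label{lem:inter}
For any timed run and any procedure with deadlines whose seeds are jointly independent of $\Phi$,
\[\Ex\big[f(\{o_1,\dots,o_K\},\Phi)-f(\emptyset,\Phi)\big]\le\Ex\Big[\sum_{k:\tau_k\le\sigma}\Delta_k+\sum_{j=1}^K\Delta(o_j\mid\psi_{\sigma_j})\Big].\]
\end{lemma}
\emph{Proof:} Fix both seeds. We select the set $Z=\{o_1,\dots,o_K\}\cup\dom(\psi_\sigma)$ in two ways. In both, a repeated item is skipped and its known state is reused.

The first way selects $o_1,\dots,o_K$, which determines $\sigma$, and then performs the timed run up to time $\sigma$. Marginal utilities are nonnegative, so the expected gain of $Z$ is at least the left side.

The second way takes $j=1,\dots,K$ in turn, advances the timed run to time $\max\{\sigma_1,\dots,\sigma_j\}$, and then selects $o_j$. This is a valid adaptive procedure, because $\sigma_j$ is known before $o_j$ is selected. When it selects $a_k$ it has observed $a_1,\dots,a_{k-1}$, and when it selects $o_j$ it has observed $\psi_{\sigma_j}$. By \eqref{eq:sub}, the expected gain of $Z$ is at most the right side. $\Box$

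\medskip
The next lemma supplies the barrier that we use to construct deadlines.

\begin{lemma}\label{lem:poly}
Let $\omega(t)=t^2(3+2t-t^2)/20$ and $P(t)=\frac95-\frac35t-\omega(t)$, so that $P(0)=\frac95$ and $P(1)=1$. For $t\in[0,1]$, put $y=P(t)$ and $D=3-y-t$. Then
\[y\ge1,\qquad D\ge\frac45,\qquad \frac yD\le\frac32,\qquad \frac{y(y-1)}D-y\le P'(t).\]
\end{lemma}
\emph{Proof:} On $[0,1]$ the function $3t+2t^2-t^3$ increases from $0$ to $4$, so $0\le\omega\le t/5$. Hence $y-1\ge\frac45(1-t)$, and $D=\frac65-\frac25t+\omega$ lies in $[\frac45,\frac65]$. Also $y=\frac32D-\frac52\omega$, which gives the third claim.

Let $\lambda=(y-1)/D$, so that $\lambda\ge\frac23(1-t)$. Then $y(y-1)/D=\frac32(y-1)-\frac52\omega\lambda$, and therefore
\begin{align*}
\frac{y(y-1)}D-y-P'(t)&=\omega'-\frac{3t}{10}-\frac{1+5\lambda}2\,\omega\\
&\le\frac{t^2(6-4t)}{20}-\frac{13-10t}6\cdot\frac{t^2(3+2t-t^2)}{20}\\
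&=-\frac{t^2(1-t)(3+23t-10t^2)}{120}\le0.\qquad\Box
\end{align*}

We now construct the deadlines. In the following lemma, $r_{j-1}$ is the probability of reaching the $j$-th item of a sequence. The number $M_j(s)$ will be the probability that this item is reached and has a deadline later than $s$. Throughout this section, let
\[b(s)=\tfrac59e^{-s}.\]

\begin{lemma}\label{lem:dead}
Let $q_1,\dots,q_{L-1}\in(0,1)$ and $q_L=1$. Put $c_j=c(q_j)$ and $r_j=\prod_{l\le j}(1-q_l)$, with $r_0=1$. There are continuous nonincreasing functions $M_1,\dots,M_L$ on $[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] $M_j(0)=r_{j-1}$, and $M_j(s)\to0$ as $s\to\infty$.
\item[(b)] $M_j$ depends only on $q_1,\dots,q_j$.
\item[(c)] With $M=\max_jM_j$, every $S\ge0$ satisfies
\begin{equation}\label{eq:budget}
\sum_jc_j\big(r_{j-1}-M_j(S)\big)+\int_0^S\big(M(s)-b(s)\big)_+\,ds\le2\int_0^Sb(s)\,ds.
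\end{equation}
\end{enumerate}
\end{lemma}
\emph{Proof:} The idea is to lower the functions $M_j$ to the curve $b$ one after another, as fast as \eqref{eq:budget} allows.

\emph{Step 1: a parameter along the sequence.} For $x\ge0$, let $R=e^{-x}$, let $k$ be the index with $r_k<R\le r_{k-1}$, and let $z=1-r_k/R\in(0,q_k]$. Define
\[t_j(x)=\begin{cases}c_j&j<k,\\ c_k-c(z)&j=k,\\ 0&j>k,\end{cases}\qquad t(x)=\sum_jt_j(x).\]
These functions are continuous and nondecreasing, and $t(0)=0$. Except at the finitely many points where $k$ changes, $dz/dx=-(1-z)$. So $\theta=dt/dx$ satisfies
\begin{equation}\label{eq:theta}
0\le\theta=\frac{4(1-z)}{(2+z)^2}\le\frac{2(1-z)}{2+z}=1-\frac32c(z).
\end{equation}

\emph{Step 2: the time change.} Let $y(x)$ solve
\begin{equation}\label{eq:ode}
\frac{dy}{dx}=y(\nu-1),\qquad y(0)=\frac95,\qquad\text{where }\nu=\frac{c(z)y+\theta(y-1)}{3-y-t}.
\end{equation}
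We stop at the first point $x_1$ where $y=1$, and we set $x_1=\infty$ if there is no such point.

Suppose $t\le1$, and evaluate the right side of \eqref{eq:ode} at $y=P(t)$. By \eqref{eq:theta} and Lemma~\ref{lem:poly},
\[y(\nu-1)\le y\Big(\nu-\theta-\frac32c(z)\Big)=c(z)\,y\Big(\frac yD-\frac32\Big)+\theta\Big(\frac{y(y-1)}D-y\Big)\le\theta P'(t)=\frac d{dx}P(t(x)).\]
So $P(t(x))$ is a supersolution with the same initial value. In a neighborhood of the region $1\le y\le P(t)$, the right side of \eqref{eq:ode} is Lipschitz in $y$ and piecewise continuous in $x$. By the comparison principle, $y(x)\le P(t(x))$ as long as $t(x)\le1$ and $x\le x_1$. Since $P(1)=1$, the function $t$ cannot exceed $1$ before $y$ reaches $1$. Hence the solution exists up to $x_1$, and up to that point
\begin{equation}\label{eq:inv}
t\le1,\qquad 3-y-t\ge\tfrac45,\qquad \nu>0.
\end{equation}
Put $s(x)=x+\ln(5y(x)/9)$. Then $s(0)=0$, $ds/dx=\nu>0$, and $b(s(x))=R/y\le R$. Let $s_1=s(x_1)$. If $x_1=\infty$, then $s_1=\infty$ because $y\ge1$.

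\emph{Step 3: the functions $M_j$.} For $s=s(x)<s_1$, define
\[M_j(s)=\begin{cases}b(s)&j<k,\\ \big(t_k\,b(s)+c(z)R\big)/c_k&j=k,\\ r_{j-1}&j>k.\end{cases}\]
For $s\ge s_1$, define $M_j(s)=\min\{r_{j-1},b(s)\}$. The pieces agree where $k$ changes. They also agree at $s_1$, where $b=R$. Before $s_1$, the current function satisfies
\begin{equation}\label{eq:der}
-\frac{d}{dx}(c_kM_k)=c(z)R+\theta(R-b)+t_k\,b\,\nu\ge0.
\end{equation}
So each $M_j$ is continuous and nonincreasing. We have $M\le R$ before $s_1$ and $M\le b$ afterwards, which gives (a).

While $R>r_j$, the construction uses only $q_1,\dots,q_j$. If $x_1$ occurs during this period, then $M_j=\min\{r_{j-1},b\}$ from $s_1$ on. Otherwise $M_j=b$ from the end of this period on. This proves (b).

\emph{Step 4: property (c) up to $s_1$.} Add to \eqref{eq:der} the terms $c_jb\nu$ for $j<k$. Using $R=yb$ and the definition of $\nu$, we get
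\[-\frac d{dx}\sum_jc_jM_j=b\big(c(z)y+\theta(y-1)\big)+t\,b\,\nu=(3-y)\,b\,\nu=(3b-R)\frac{ds}{dx}.\]
So the sum in \eqref{eq:budget} grows at rate $3b-R$ in $S$. The integral on the left grows at rate at most $R-b$. The total rate is at most $2b$, as required.

\emph{Step 5: property (c) after $s_1$.} Suppose $s_1<\infty$. At $x_1$ we have $R=b(s_1)$. Since $c(q)\le q$ and $\sum_{j>k}q_jr_{j-1}=r_k$,
\[\sum_jc_jM_j(s_1)=(t+c(z))R+\sum_{j>k}c_jr_{j-1}\le(t+z)R+r_k=(t+1)R\le2b(s_1),\]
where the last inequality is due to \eqref{eq:inv}. For $S>s_1$ we have $M_j(S)\ge M_j(s_1)\,b(S)/b(s_1)$. Between $s_1$ and $S$, the sum in \eqref{eq:budget} therefore grows by at most $2(b(s_1)-b(S))=2\int_{s_1}^Sb$. The integral on the left does not grow, because $M\le b$. $\Box$

\subsection{Algorithm Design}
Our policy $\pi^{\mathrm{index}}$ first selects the items that cannot end the process. After that, it always selects an item with the largest ratio of marginal utility to virtual cost. It is listed in Algorithm~\ref{alg}. It is deterministic and evaluates $O(m^2)$ marginal utilities.

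\begin{algorithm}[ht]
\caption{Adaptive Index Policy $\pi^{\mathrm{index}}$}\label{alg}
\begin{algorithmic}[1]
\STATE select every item with $\delta_i=1$, and let $\psi$ record their states
\WHILE{the process is live and $\dom(\psi)\ne E$}
\STATE select $i\in\arg\max_{i\notin\dom(\psi)}\Delta(i\mid\psi)/c(q_i)$
\STATE $\psi\leftarrow\psi\cup\{(i,\Phi_i)\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}\label{sec:analysis}
We can now prove our main result.

\begin{theorem}\label{thm:main}
If $f$ is adaptive monotone and adaptive submodular, then for all continuation probabilities,
\[f_{avg}(\pi^{\mathrm{index}})\ge\tfrac35f_{avg}(\pi^{opt}).\]
\end{theorem}
\emph{Proof:} Let $E_1=\{i:\delta_i=1\}$. Any policy can select $E_1$ first and then proceed as before, skipping repeated items. This adds $E_1$ to its final set, which by adaptive monotonicity does not lower its value. So we may assume that $\pi^{opt}$ also starts with $E_1$. Conditioning on the states of $E_1$ leaves an instance on $E\setminus E_1$ with the nonnegative utility $f(\cdot\cup E_1,\Phi)$, and this instance satisfies \eqref{eq:sub}. Hence we may assume that $q_i>0$ for all $i$.

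\emph{The timed run.} Let $\pi^{\mathrm{index}}$ adopt $a_1,\dots,a_m$, and let $X_1,\dots,X_m$ be independent exponential variables of mean one. Put $\tau_0=0$ and $\tau_k=\tau_{k-1}+X_kq_{a_k}/\delta_{a_k}$, which is $\infty$ if $\delta_{a_k}=0$. For $s\in[\tau_{k-1},\tau_k)$, define
\[g(s)=\frac{\Delta_k}{c(q_{a_k})},\qquad\gamma(s)=\frac{\delta_{a_k}\Delta_k}{q_{a_k}},\]
and let both be zero for $s\ge\tau_m$. By the greedy rule, $g(s)=\max_{i\in E}\Delta(i\mid\psi_s)/c(q_i)$. So $g$ is nonincreasing by \eqref{eq:sub}. By \eqref{eq:cost}, on $[\tau_{k-1},\tau_k)$ we have
\[0\le\gamma\le g\qquad\text{and}\qquad 2g+\gamma=3\Delta_k/q_{a_k}.\]
Since $\Ex[e^{-X_kq/(1-q)}]=1-q$, we have $\Ex[e^{-\tau_k}\mid\Phi]=\prod_{l\le k}\delta_{a_l}$. Thus $\Ex[\int_{\tau_{k-1}}^{\tau_k}e^{-s}ds\mid\Phi]=q_{a_k}\prod_{l<k}\delta_{a_l}$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:alg}
\Ex\int_0^\infty b\,(2g+\gamma)\,ds=\frac53F(\pi^{\mathrm{index}}).
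\end{equation}

\emph{The deadlines.} Let $\pi^{opt}$ adopt $o_1,o_2,\dots$, cut off after the first item with termination probability $1$. Apply Lemma~\ref{lem:dead} to the termination probabilities of this sequence. If none of them equals $1$, append a $1$ and discard the function it receives, which preserves \eqref{eq:budget}.

Let $U$ be uniform on $(0,1)$ and independent of everything else. Select $o_j$ exactly when $U<r_{j-1}$, and give it the deadline $\sigma_j=\min\{s:M_j(s)\le U\}$. By (a) and (b), this is a procedure with deadlines. By \eqref{eq:gain}, its expected gain is $F(\pi^{opt})$. Item $o_j$ is selected with $\sigma_j>s$ exactly when $U<M_j(s)$. Consequently, $\sigma>s$ exactly when $U<M(s)$.

\emph{The comparison.} We have
\begin{align}
F(\pi^{opt})&\le\Ex\Big[\sum_k\Delta_kM(\tau_k)+\sum_jc_j\int_0^\infty g\,(-dM_j)\Big]\label{eq:c1}\\
&=\Ex\Big[\int_0^\infty M\gamma\,ds+\sum_jc_j\int_0^\infty g\,(-dM_j)\Big]\label{eq:c2}\\
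&\le\Ex\Big[\int_0^\infty b\gamma\,ds+\int_0^\infty(M-b)_+\,g\,ds+\sum_jc_j\int_0^\infty g\,(-dM_j)\Big]\label{eq:c3}\\
&\le\Ex\int_0^\infty b\,(\gamma+2g)\,ds.\label{eq:c4}
\end{align}
Inequality \eqref{eq:c1} is Lemma~\ref{lem:inter} averaged over $U$. It uses $\Delta(o_j\mid\psi_s)\le c_jg(s)$, the continuity of $M$, and the convention $M(\infty)=0$. For \eqref{eq:c2}, condition on $\Phi$ and $\tau_{k-1}$. Then $M$ and $\Delta_k$ are fixed, and the waiting time for $\tau_k$ is exponential with rate $\delta_{a_k}/q_{a_k}$. So $M(\tau_k)$ has the same conditional expectation as $(\delta_{a_k}/q_{a_k})\int_{\tau_{k-1}}^{\tau_k}M\,ds$.

Inequality \eqref{eq:c3} is due to $0\le\gamma\le g$. For \eqref{eq:c4}, note that $g$ is a nonnegative nonincreasing step function. It is thus a finite nonnegative combination of indicators of intervals $[0,S)$ with $S\le\infty$, and we apply \eqref{eq:budget} to each of them.

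By \eqref{eq:alg}, we conclude that $F(\pi^{opt})\le\frac53F(\pi^{\mathrm{index}})$. $\Box$

\begin{proposition}\label{prop:tight}
The approximation ratio of $\pi^{\mathrm{index}}$ is exactly $3/5$, even for deterministic weighted coverage functions.
\end{proposition}
\emph{Proof:} Take a universe of total weight $1$ and an item $0$ that covers all of it, with $\delta_0=0$. The optimal value is $1$. For a small $q>0$ and $\mu=3q/2$, add items $1,\dots,n$ with termination probability $q$. They cover disjoint parts, and item $k$ covers weight $\mu(1-\mu)^{k-1}$.

After items $1,\dots,k-1$, the uncovered weight is $u=(1-\mu)^{k-1}$. Item $0$ then has ratio $3u/2$, while item $k$ has the larger ratio $3u(2+q)/4$. So the policy adopts $1,\dots,n,0$. As $n\to\infty$, its value tends to $\mu/(1-(1-\mu)(1-q))=3/(5-3q)$. Now let $q\to0$. $\Box$

\medskip
With $\mu=q+q^2$, the same instance shows that the greedy rule with virtual cost $1-\delta_i$ has ratio at most $1/2$.

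\section{The Approximation Threshold}\label{sec:threshold}
In this section, we bound what any efficient algorithm can achieve, and we show that the bound is attained when the continuation probabilities are equal.

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:w}
The equation
\begin{equation}\label{eq:w}
w'(t)=w(t)\Big(1-\frac t{w(t)-1}\Big)
\end{equation}
has exactly one solution on $[0,\infty)$ with $t+1<w(t)\le t+2$ for all $t$. It satisfies $1.472<w(0)\le3/2$.
\end{lemma}
\emph{Proof:} For $\kappa\in\{5/2,3\}$ and $y\ge1.47$, put
\[d_\kappa(y)=1-\frac1y+\frac1{y(y+\kappa)}\in(0,1),\qquad T_\kappa(y)=y-1-d_\kappa(y)=\frac{(y-1)^2(y+\kappa)-1}{y(y+\kappa)}.\]
Since $d_\kappa'<1/y^2$, the function $T_\kappa$ is increasing. It is unbounded and negative at $1.472$, so it has an inverse $w_\kappa$ on $[0,\infty)$. We have $t+1<w_3(t)<w_{5/2}(t)<t+2$, with $w_3(0)>1.472$ and $w_{5/2}(0)=3/2$.

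At a point $y=w_\kappa(t)$, the right side of \eqref{eq:w} equals $yd_\kappa/(y-1)$, while the graph of $w_\kappa$ has slope $1/(1-d_\kappa')$. The first minus the second has the sign of $d_\kappa(1-d_\kappa')-(1-1/y)$. Multiplying this by $y^3(y+\kappa)^3$ gives
\[y^2(y+\kappa)^2-\big[(y-1)(y+\kappa)+1\big]\big[(y+\kappa)^2-2y-\kappa\big].\]
For $\kappa=3$ this equals $12-4y-3y^2$, which is negative for $y\ge1.47$. For $\kappa=5/2$ it equals $(4y^2(y-1)+9(5-y))/8$, which is positive for $y\ge1$.

So solutions cross both boundaries of the strip $w_3\le w\le w_{5/2}$ strictly outward. The initial values in $[w_3(0),w_{5/2}(0)]$ that exit through the lower boundary, and those that exit through the upper boundary, form two disjoint, nonempty, relatively open sets. By connectedness, some solution stays in the strip forever.

The right side of \eqref{eq:w} has derivative $1+t/(w-1)^2\ge1$ in $w$. Two distinct solutions therefore separate exponentially, which gives uniqueness. $\Box$

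\begin{definition}
Let $\alpha^*=1/w(0)$, so that $2/3\le\alpha^*<0.68$.
\end{definition}
Numerical integration gives $\alpha^*\approx0.674$, but no proof uses this value.

\begin{lemma}\label{lem:id}
The function $\xi(t)=\int_0^t\frac{u\,du}{w(u)-1}$ is an increasing bijection of $[0,\infty)$. For every bounded measurable $g\ge0$, with $G(s)=\int_0^sg$,
\[\alpha^*\int_0^\infty e^{-t}\big[G(\xi(t))+t\,g(\xi(t))\big]dt=\int_0^\infty e^{-s}g(s)\,ds.\]
\end{lemma}
\emph{Proof:} By \eqref{eq:w}, $(\ln w)'=1-\xi'$, so $\alpha^*e^{-t}w(t)=e^{-\xi(t)}$. Since $w\le t+2$, this shows that $\xi(t)\to\infty$. Integrating the first term by parts turns the left side into $\alpha^*\int_0^\infty e^{-t}g(\xi)(\xi'+t)\,dt$. As $\xi'+t=w\xi'$, this equals $\int_0^\infty e^{-\xi}g(\xi)\xi'\,dt$. $\Box$

\subsection{Equal Continuation Probabilities}
Let $\ell_i=-\ln\delta_i$, and let $\pi_B$ always select a new item maximizing $\Delta(i\mid\psi)/\ell_i$. This is one of the two candidate policies of \citet{ty}.

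\begin{theorem}\label{thm:equal}
Let $f$ be adaptive monotone and adaptive submodular, and let $0<\delta_i<1$ for all $i$. Let $\eta_{\min}$ and $\eta_{\max}$ be the smallest and largest values of $\ell_i/q_i$. Then
\[f_{avg}(\pi_B)\ge\alpha^*\frac{\eta_{\min}}{\eta_{\max}}f_{avg}(\pi^{opt}).\]
\end{theorem}
\emph{Proof:} Lay out the sequence adopted by a policy $\pi$ on consecutive half-open intervals starting at $0$, giving item $i$ length $\ell_i$. Let $g_\pi(s)$ be the expected ratio of marginal utility to length for the item at position $s$, counting zero if there is no such item. Let $G_\pi(s)=\int_0^sg_\pi$. The integral of $e^{-s}$ over the interval of item $i$ is $q_i$ times the probability of reaching $i$. So \eqref{eq:gain} gives
\begin{equation}\label{eq:sand}
\eta_{\min}\int_0^\infty e^{-s}g_\pi(s)\,ds\le F(\pi)\le\eta_{\max}\int_0^\infty e^{-s}g_\pi(s)\,ds=\eta_{\max}\int_0^\infty e^{-t}G_\pi(t)\,dt.
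\end{equation}
We claim that for all $s,t\ge0$,
\begin{equation}\label{eq:st}
G_{\pi^{opt}}(t)\le G_{\pi_B}(s)+t\,g_{\pi_B}(s).
\end{equation}
Consider the timed run that selects each item of $\pi_B$ at the right end of its interval. Consider also the procedure that follows $\pi^{opt}$ through the intervals contained in $[0,t]$, and then selects the next item with probability equal to the fraction of its interval inside $[0,t]$. Its expected gain is $G_{\pi^{opt}}(t)$. Given $\Phi$, the expected total length of its items is at most $t$.

Give all these items the deadline $s$, and apply Lemma~\ref{lem:inter}. The first sum has expectation at most $G_{\pi_B}(s)$. By the greedy rule, $\Delta(o_j\mid\psi_s)$ is at most $\ell_{o_j}$ times the ratio of the item of $\pi_B$ at position $s$. That ratio is determined by $\Phi$, so the second sum has expectation at most $t\,g_{\pi_B}(s)$. This proves \eqref{eq:st}.

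Put $s=\xi(t)$ in \eqref{eq:st} and integrate against $e^{-t}$. Lemma~\ref{lem:id} and \eqref{eq:sand} give $\alpha^*F(\pi^{opt})/\eta_{\max}\le F(\pi_B)/\eta_{\min}$. $\Box$

\medskip
If all items share one continuation probability $\delta\in(0,1)$, then $\eta_{\min}=\eta_{\max}$ and $\pi^{\mathrm{index}}$ coincides with $\pi_B$. If $\delta\in\{0,1\}$, then $\pi^{\mathrm{index}}$ is optimal. This gives the following corollary.

\begin{corollary}\label{cor:equal}
If all continuation probabilities are equal, then $f_{avg}(\pi^{\mathrm{index}})\ge\alpha^*f_{avg}(\pi^{opt})$.
\end{corollary}

\subsection{Hardness of Approximation}
We use the theorem of \citet{feige} in the form stated by \citet[Section 2]{kpv}; see also \citet{flt}. For all constants $c_0,\epsilon_0>0$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some $k$ disjoint sets cover the universe.
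\item NO: any $n\le c_0k$ sets cover at most a $1-(1-1/k)^n+\epsilon_0$ fraction of it.
\end{itemize}
Instances with bounded $k$ can be decided by enumeration, so $k$ may be assumed large. Given a constant $\zeta>0$, take $c_0=\ln(1/\zeta)$ and $\epsilon_0=\zeta/2$. We may then assume that in the NO case, for every $n\ge0$, any $n$ sets cover at most a $1-e^{-n/k}+\zeta$ fraction.

\begin{theorem}\label{thm:hard}
For every fixed $\epsilon>0$, it is NP-hard to achieve approximation ratio $\alpha^*+\epsilon$. This holds even when there is only one state, $f$ is a weighted coverage function, and all continuation probabilities are equal.
\end{theorem}
\emph{Proof:} \emph{The weights.} Define
\[a(t)=\exp\Big(-\int_0^t\frac{du}{w(u)-1}\Big),\qquad A(t)=\int_0^ta(u)\,du,\qquad I=\int_0^\infty e^{-t}a(t)\,dt>0.\]
Define $g$ by $g(\xi(t))=a(t)$, and let $G(s)=\int_0^sg$. Then $0<g\le1$. Since $a\xi'=-ta'$, we have $G(\xi(t))=A(t)-ta(t)$. If $X$ is exponential with mean one, Lemma~\ref{lem:id} therefore gives
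\begin{equation}\label{eq:I}
\Ex[G(X)]=\int_0^\infty e^{-s}g(s)\,ds=\alpha^*\int_0^\infty e^{-t}A(t)\,dt=\alpha^*I.
\end{equation}

We next show that for all $h>0$ and $u_1,\dots,u_N\ge0$,
\begin{equation}\label{eq:alloc}
\sum_{j=1}^Nh\,a(jh)(1-e^{-u_j})\le G\Big(h\sum_{j=1}^Nu_j\Big).
\end{equation}
Choose $t$ with $\xi(t)=h\sum_ju_j$, and let $\Gamma(v)=\max_{u\ge0}\{a(v)(1-e^{-u})-a(t)u\}$. This function is nonincreasing. It vanishes for $v\ge t$, and it equals $a(v)-a(t)-a(t)\ln(a(v)/a(t))$ for $v\le t$. Exchanging the order of integration shows that $\int_0^t\ln(a(v)/a(t))\,dv=\xi(t)$. The left side of \eqref{eq:alloc} is thus at most
\[a(t)\xi(t)+\sum_jh\,\Gamma(jh)\le a(t)\xi(t)+\int_0^t\Gamma(v)\,dv=A(t)-ta(t)=G(\xi(t)).\]

\emph{The reduction.} Fix constants $h,\zeta\in(0,1)$ and $N$. Take $N$ disjoint copies of the set system, and spread total weight $h\,a(jh)$ evenly over the universe of copy $j$. The items are the sets of all copies, $f$ is the covered weight, and every continuation probability is $\delta=1-h/k$.

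In the YES case, list the $k$ covering sets of copy $1$, then those of copy $2$, and so on. Since $\delta^k\ge1-h$, this sequence has value at least
\[\sum_{j=1}^Nh\,a(jh)(1-h)^j,\]
which tends to $I$ as $h\to0$ and $Nh\to\infty$.

In the NO case, consider any $n$ items, of which $n_j$ come from copy $j$. By \eqref{eq:alloc} with $u_j=n_j/k$, they cover weight at most $G(hn/k)+Nh\zeta$. For any sequence, the number $n$ of selected items satisfies $\Pr[n>i]\le\delta^i\le e^{-ih/k}$ for every integer $i\ge0$. So $hn/k$ is stochastically dominated by $X+h$. Since $G$ is increasing and $1$-Lipschitz, \eqref{eq:I} shows that every sequence has value at most
\[\alpha^*I+h+Nh\zeta.\]

Choose $h$ small, then $N$ large, and then $\zeta$ small. The ratio of the NO bound to the YES bound becomes less than $\alpha^*+\epsilon$. This remains true when the $N$ constant weights are replaced by close enough rationals. The value of a sequence can be computed in polynomial time, so an $(\alpha^*+\epsilon)$ approximation would distinguish the two cases. $\Box$

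\section{Conclusion}
We have raised the guarantee for adaptive cascade submodular maximization from $0.12$ to $3/5$, with a deterministic policy and under ordinary adaptive submodularity. No efficient algorithm exceeds $\alpha^*<0.68$ unless $\mathrm{P}=\mathrm{NP}$, and $\alpha^*$ is attained when the continuation probabilities are equal. The best ratio for arbitrary continuation probabilities lies in $[3/5,\alpha^*]$ and is not determined here. By Proposition~\ref{prop:tight}, raising the lower end requires a different policy.

\end{document}
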